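\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\tu}{\overline{t}}
\newcommand{\tl}{\underline{t}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\MAX}{MAX}
\DeclareMathOperator{\pool}{pool}
\DeclareMathOperator{\med}{med}

\title{Uniform Expressiveness of Multi-Neuron Convex Relaxations:\\ One Network for All Input Sets}
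\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex relaxations certify a neural network by over-approximating its outputs on an input set. Mao, Zhang and Vechev showed that multi-neuron relaxations are inexact on some networks, and that a network can be made exact on one given input set by building the true bounds into it. This leaves open whether one network can be exact on all input sets, which is impossible in general under single-neuron relaxations. We show that it can. Every continuous piecewise linear function $f:\R^d\to\R$ is encoded by a ReLU network whose optimal layerwise relaxation equals the convex hull of the graph of $f$ over every compact convex input set. We also prove two barriers that hold for networks of any size. First, no fixed number of jointly relaxed neurons is enough: for every $k$, a difference of two $\ell_1$-norms on $\R^{2k+2}$ has no network on which a layerwise $k$-neuron relaxation is always exact. Second, exactness does not extend to linear combinations of several outputs: every network encoding a ReLU and max-pooling layer with $4n$ windows has such a combination whose exact bounds require $2^n$ convex pieces of the input set.
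\end{abstract}

\section{Introduction}\label{sec:intro}

Certification asks for a proof that a neural network behaves correctly at every point of an input set. Most certifiers obtain such proofs from convex relaxations, which replace each ReLU layer by a convex superset of its graph. The resulting bounds are sound but often loose \citep{salman}. Some of this looseness comes from the way the network is written, since two networks that compute the same function can receive very different bounds. Certified training exploits this freedom. The basic theoretical question is how much looseness remains when the network is chosen as well as possible.

\paragraph{Expressiveness under Convex Relaxations}
For weak relaxations, some looseness cannot be removed. Interval analysis is inexact on every network encoding certain univariate functions \citep{mirman}. Triangle, the most precise single-neuron relaxation, is inexact on some input box for every network encoding $\max(x_1,x_2)$ \citep{baader24}. Multi-neuron relaxations \citep{singh,prima} treat groups of neurons jointly and might avoid these obstructions. \citet{mao} studied the most precise layerwise one, denoted by $\gP_1$, and showed that it is inexact on some networks. They also showed that, given a continuous piecewise linear function $f$ and a polytope $X$, some network encoding $f$ on $X$ is exactly bounded on $X$. That network clips its output to the true range $f(X)$. It therefore contains the answer to the certification problem, and it has no guarantee of exactness on other input sets.

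\paragraph{This Work: One Network for All Input Sets}
A network is fixed before the input sets on which it will be certified are known, and the impossibility results for intervals and Triangle concern this order of quantifiers. We study multi-neuron relaxations in the same order. We ask (i) whether every function has one network that is exactly bounded on all input sets, (ii) whether groups of a fixed size suffice for this, and (iii) whether the same network can be exact for all linear specifications on its outputs.

\paragraph{Key Contributions}
\begin{itemize}
\item We prove that every continuous piecewise linear function $f:\R^d\to\R$ has a network on which $\gP_1$ returns the convex hull of the graph of $f$, for all compact convex input sets at once. Hence one equivalence-preserving transformation, independent of the input set, makes both bounds exact for every output coordinate of any network (\S\ref{sec:positive}).
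\item We prove that for every $k$ there is a function with a one-hidden-layer network, but with no network of any size on which a layerwise $k$-neuron relaxation is always exact. Even its sign cannot always be certified. The group size thus defines an infinite hierarchy of function classes, whose union contains every continuous piecewise linear function (\S\ref{sec:groups}).
\item We prove that no network encoding a ReLU and max-pooling layer with four windows makes $\gP_1$ exact for all linear output specifications. With $4n$ windows, partitioning the input set can require $2^n$ convex pieces, whichever network is used (\S\ref{sec:joint}).
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origins of the tools we use.

\section{Background}\label{sec:background}

\subsection{Layerwise Multi-Neuron Relaxations}

We use the setting of \citet{mao}. A \emph{network} with $L$ hidden layers is a composition $g=W_{L+1}\circ\rho\circ W_L\circ\dots\circ\rho\circ W_1$, where the $W_j$ are affine maps with real coefficients and $\rho$ is the coordinatewise ReLU. An \emph{input set} is a nonempty compact convex set $X\subseteq\R^d$. We write $g(X)$ for the range and $g[X]=\{(x,g(x)):x\in X\}$ for the graph. We also write $[n]=\{1,\dots,n\}$, $\tau^+=\rho(\tau)$ and $\tau^-=\rho(-\tau)$.

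Consider a ReLU layer with $n$ neurons whose pre-activations range over a convex set $Z$. The best convex constraint on a group $I\subseteq[n]$ is
\[
H_I(Z)=\big\{(z,y)\in Z\times\R^n:\ (z,y_I)\in\conv\{(z',\rho(z'_I)):z'\in Z\}\big\}.
\]
The relaxation $\gP_1$ imposes $H(Z)=H_{[n]}(Z)$ on the layer. The relaxation $\gM_k^*$ imposes $H(Z)=\bigcap_{|I|\le k}H_I(Z)$. It uses all groups of at most $k$ neurons, each together with all pre-activations of the layer. It is therefore at least as precise as Triangle, as $k$-ReLU \citep{singh} and PRIMA \citep{prima} with groups of size $k$, and as the relaxation $\gM_k$ of \citet{mao}.

Either relaxation propagates the convex sets
\[
Y_0=X,\qquad Z_j=W_j(Y_{j-1}),\qquad Y_j=\{y:(z,y)\in H(Z_j)\text{ for some }z\}.
\]
Its constraints are $y^0=x\in X$, $z^j=W_j(y^{j-1})$ and $(z^j,y^j)\in H(Z_j)$. For a relaxation $\gP$, the \emph{relaxed graph} $\gP[g,X]$ is the set of feasible pairs $(x,z^{L+1})$, and the \emph{relaxed range} is $\gP(g,X)=Z_{L+1}$. These sets contain $\conv g[X]$ and $\conv g(X)$, respectively, and they grow with $X$.

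\subsection{Uniform Exactness}

\begin{defi}
A network $g$ is \emph{uniformly exact} under $\gP$ if, for every convex polytope $X$, each output coordinate has the same minimum and the same maximum over $\gP(g,X)$ as over $g(X)$.
\end{defi}

This is the notion of precise analysis of \citet{baader24}, with polytopes in place of axis-aligned boxes. A \emph{rotated box} is the image under a rotation of a box with nonempty interior.

We abbreviate continuous piecewise linear, with finitely many pieces, by CPWL. Every CPWL function $\R^d\to\R$ is a difference of two maxima of finitely many affine functions \citep{kripfganz}. We call a function \emph{conic} if it has the form
\begin{equation}\label{eq:conic}
F=\max_{a\in A}u_a-\max_{b\in B}u_b,
\end{equation}
where $A,B$ are disjoint nonempty finite index sets and the $u_j$ are linear forms. Conic functions are closed under linear combinations and maxima. Every CPWL function of $x$ is a conic function of $(x,1)$.

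\section{Uniform Completeness of the Layerwise Relaxation}\label{sec:positive}

This section constructs a uniformly exact network for every CPWL function. An example shows what has to be overcome. The obvious network for \eqref{eq:conic} computes each maximum by a tree of binary maxima, as in
\[
g(x)=\max(\max(x,-x),0)-\max(\max(0,x),-x),\qquad X=[-1,1].
\]
This function is zero. After the first hidden layer, the state $(\max(x,-x),\max(0,x),-x)$ equals $(1,1,-1)$ at $x=1$ and $(1,0,1)$ at $x=-1$. The relaxation admits the average $(1,\frac12,0)$, from which the second layer computes $\frac12$. The state already determines $x$, so copying the input through the network does not help.

In general, $\gP_1$ acts as an adversary that may average reachable states after every layer. To describe this, fix a finite probability space in which all points have positive probability. Let $\gF_0,\gF_1,\dots$ be partitions of it, each at least as coarse as the previous one, and let $\E_j$ be conditional expectation given $\gF_j$. The \emph{relaxed evaluation} of a network $N$ with $h$ hidden layers on an $\gF_0$-measurable random input $v$ is
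\[
y^0=v,\qquad y^j=\E_j\,\rho(W_j(y^{j-1})),\qquad N\langle v\rangle=W_{h+1}(y^h).
\]

\begin{lem}\label{lem:tree}
Let $g$ have $L$ hidden layers, and let $y$ belong to the set $Y_L$ computed by $\gP_1$ on $X$. Then $y=y^L$ in some relaxed evaluation whose input takes values in $X$ and whose partition $\gF_L$ is trivial.
\end{lem}

The inequalities that are useful against this adversary are those that hold for all mixtures.

\begin{defi}
Let $F$ be conic, $v$ a random vector and $\tau$ a random variable. We write $(F,v)\preceq\tau$ if $F(\E[\theta v])\le\E[\theta\tau]$ for every random variable $\theta\ge0$. We write $(F,v)\succeq\tau$ if the reverse inequality holds for every $\theta\ge0$.
\end{defi}

The construction has three steps. The first gives a network that respects all such inequalities up to a constant factor. This network need not compute $F$.

\begin{lem}\label{lem:sign}
For every conic $F$ there are a constant $C\ge1$ and a network $N$, with $h$ hidden layers, such that for every chain of partitions and all $\gF_0$-measurable $v,\tau$,
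\begin{align*}
(F,v)\preceq\tau&\implies N\langle v\rangle\le\E_h[C\tau^+-\tau^-],\\
(F,v)\succeq\tau&\implies N\langle v\rangle\ge\E_h[\tau^+-C\tau^-].
\end{align*}
\end{lem}

The idea is to eliminate one form $u_k$ in \eqref{eq:conic} by replacing every other form $u_j$ with $\max(u_j,u_k)$. This takes one layer. A comparison between averages of the new values is always witnessed by some mixture of the old values. Summing over all choices of $k$ ensures that no part of the distribution is lost. The second step applies this network repeatedly to a residual.

\begin{lem}\label{lem:refine}
For every conic $G$ and every $\varepsilon>0$ there is a network $R$, with $h$ hidden layers, such that for every chain of partitions and all $\gF_0$-measurable $z,y,\tau$, where $y$ is scalar,
\begin{align*}
(G,z)\preceq\tau&\implies R\langle z,y\rangle\le\E_h[\tau+\varepsilon(y-\tau)^+],\\
(G,z)\succeq\tau&\implies R\langle z,y\rangle\ge\E_h[\tau-\varepsilon(\tau-y)^+].
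\end{align*}
\end{lem}

Thus $R$ takes a guess $y$ and shrinks its violation of every bound that $G$ obeys by a factor $\varepsilon$. To remove the violation entirely, we need a target $G$ that obeys the true bounds with a margin, and a guess whose violation is at most a constant times that margin. The third step provides both. Below, functions of the random vector $x$ are regarded as random variables.

\begin{lem}\label{lem:margin}
Let $f$ be conic as in \eqref{eq:conic}, and let $\ell_1,\dots,\ell_m$ be the forms $u_a-u_b$ with $a\in A$, $b\in B$. There are $c\in(0,1]$, a map $\phi$ computed by a network with one hidden layer, and conic functions $G,G_1,\dots,G_m$ with the following property. Let $x$ be a random vector, and let $\tl,\tu$ be linear forms with $\tl\le f\le\tu$ on the convex cone generated by the values of $x$. Then:
\begin{enumerate}
\item[(i)] for every random variable $\theta\ge0$,
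\[
\E[\theta\tl]+c\min_j\E[\theta|\tl-\ell_j|]\ \le\ G(\E[\theta\phi])\ \le\ \E[\theta\tu]-c\min_j\E[\theta|\tu-\ell_j|];
\]
\item[(ii)] for all $i,j\in[m]$,
\[
(G_j,\phi)\preceq\ell_j+2|\tu-\ell_j|,\qquad
(G_j,\phi)\succeq\ell_i+c|\ell_i-\ell_j|-2|\tl-\ell_i|.
\]
\end{enumerate}
\end{lem}

None of these networks and functions depends on the bounds $\tl,\tu$. This is why the result is uniform in the input set.

\begin{thm}\label{thm:main}
For every CPWL function $f:\R^d\to\R$ there is a network $g$ with $g=f$ on $\R^d$ such that
\[
\gP_1[g,X]=\conv f[X]\qquad\text{for every nonempty compact convex }X\subseteq\R^d.
\]
In particular, $g$ is uniformly exact under $\gP_1$.
\end{thm}

The network computes $\phi$ in its first layer. It refines each guess $\ell_j$ towards $G_j$, takes the minimum of the results, and refines this minimum towards $G$. All proofs for this section are in Appendix~\ref{app:positive}. No sound convex relaxation can return a set smaller than $\conv f[X]$, so the conclusion is the best possible for one output. Running one such network for each output coordinate gives the following.

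\begin{cor}\label{cor:transform}
Every network $f:\R^d\to\R^{d'}$ is equivalent on $\R^d$ to a network that is uniformly exact under $\gP_1$.
\end{cor}

This strengthens Theorem~5.1 and Corollary~5.2 of \citet{mao}, where the network is chosen after the input set.

\section{Incompleteness for Bounded Group Size}\label{sec:groups}

Theorem~\ref{thm:main} relaxes whole layers jointly. We now show that groups of a fixed size $k$ cannot replace them.

Suppose the input set is a small piece of a generic $k$-dimensional plane. Any $k$ linear forms take the same values on the directions in this plane as on all of $\R^d$. A group of $k$ neurons therefore cannot distinguish averaging along the plane from averaging along a fixed direction outside it. Each group explains that direction by a different direction in the plane, and the relaxation never compares the explanations. As a result, the relaxation admits the same spurious behavior on unrelated planes.

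\begin{lem}\label{lem:affine}
Let $g:\R^d\to\R$ be a network and $1\le k<d$. There is a dense set $\mathcal U\subseteq\R^{d\times k}$ of matrices of rank $k$ with the following property. For $\sigma\in\{+,-\}$, let $V_\sigma$ be the column space of a matrix in $\mathcal U$, let $B_\sigma\subseteq V_\sigma$ be a $k$-dimensional cube centered at $0$, and let $a_\sigma\notin V_\sigma$. Then there is an affine function $\Lambda:\R^d\to\R$ such that
\[
\Lambda(sa_\sigma)\in\gM_k^*(g,\,sa_\sigma+B_\sigma)
\]
for both $\sigma$ and all real $s$ sufficiently close to $0$.
\end{lem}

An affine function cannot be positive at both points $\pm sa_+$ and negative at both points $\pm sa_-$. So it suffices to find a function that is positive on the first pair of cubes and negative on the second. Define
\[
f_k(x)=\sum_{i=1}^{k+1}|x_i|-\sum_{i=k+2}^{2k+2}|x_i|,\qquad x\in\R^{2k+2}.
\]

\begin{thm}\label{thm:groups}
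Let $k\ge1$. For every network $g:\R^{2k+2}\to\R$ there is a rotated box $X\subseteq[-1,1]^{2k+2}$ such that either
\[
\min\gM_k^*(g,X)\le0<\min f_k(X)\qquad\text{or}\qquad\max f_k(X)<0\le\max\gM_k^*(g,X).
\]
In particular, no network that agrees with $f_k$ on $[-1,1]^{2k+2}$ is uniformly exact under $\gM_k^*$.
\end{thm}

The proofs are in Appendix~\ref{app:groups}. The theorem makes no assumption on $g$, so it also covers networks that only reproduce the classifier $\sgn f_k$.

On networks of width at most $k$, the relaxations $\gM_k^*$ and $\gP_1$ coincide. The function $f_k$ has a network with one hidden layer of width $4k+4$, and $\gP_1$ returns exact bounds for every network with one hidden layer. Together with Theorem~\ref{thm:main}, this proves the following.

\begin{cor}\label{cor:hierarchy}
Let $\mathcal C_k$ be the class of scalar functions, of any number of variables, that have a uniformly exact network under $\gM_k^*$. Then $\mathcal C_k\subsetneq\mathcal C_{4k+4}$ for every $k\ge1$, and $\bigcup_k\mathcal C_k$ is the class of all CPWL functions.
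\end{cor}

\section{Incompleteness for Joint Output Specifications}\label{sec:joint}

Corollary~\ref{cor:transform} bounds each output separately. Specifications often concern a linear combination $c^\top g$ of the outputs. Exact bounds for all $c$ amount to $\gP_1(g,X)=\conv g(X)$. We show that this is unattainable for a standard building block, a ReLU layer followed by max-pooling with $m$ windows of size two:
\[
\pool_m:\R^{2m}\to\R^m,\qquad \pool_m(x)_j=\max(0,x_{2j-1},x_{2j}).
\]
The obstruction comes from the identity
\begin{equation}\label{eq:identity}
\max(0,a,b)+\max(0,e,e)=\max(0,a,e)+\max(0,e,b),
\end{equation}
which holds whenever $e$ lies between $a$ and $b$. Put $e=\vartheta a+(1-\vartheta)b$ and scale each window by its own positive factor. This gives a continuous family of planes, on each of which four outputs satisfy a linear relation. We choose the parameters to be algebraically independent of the weights of the network. If the relaxation preserved the relation, each kink that contributes to the output would have to preserve it separately. This forces each output to be a sum of functions of single linear forms, and $\max(0,a,b)$ is not such a sum near the origin.

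\begin{thm}\label{thm:joint}
Let $n\ge1$, and let $g$ be any network that agrees with $\pool_{4n}$ on $[-1,1]^{8n}$. There are a $2n$-dimensional parallelotope $X\subseteq[-1,1]^{8n}$ and a vector $c\in\R^{4n}$ such that:
\begin{enumerate}
\item[(i)] $c^\top g=0$ on $X$;
\item[(ii)] if $X=X_1\cup\dots\cup X_\nu$ for input sets $X_i$, and $c^\top y=0$ for all $i$ and all $y\in\gP_1(g,X_i)$, then $\nu\ge2^n$.
\end{enumerate}
Moreover, $\gP_1(g,X')\ne\conv g(X')$ for some rotated box $X'\subseteq[-1,1]^{8n}$.
\end{thm}

The proof is in Appendix~\ref{app:joint}. \citet{mao} propose network transformation and input partitioning as two routes to completeness. For joint specifications, Theorem~\ref{thm:joint} shows that no transformation suffices alone, and that none avoids exponentially many convex pieces. For any fixed $c$, on the other hand, Theorem~\ref{thm:main} gives a uniformly exact network for the scalar function $c^\top\pool_{4n}$.

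\section{Discussion}\label{sec:discussion}

\paragraph{Scope of the Results}
Theorem~\ref{thm:main} concerns expressiveness. Its network is explicit but very large, and it does not give an efficient verifier. The two barriers concern exact bounds. Their input sets are thin and depend on the network, so they say nothing about axis-aligned boxes and give no error bound independent of the network. Theorem~\ref{thm:joint} counts convex pieces that cover the input set, and does not address branching on deep neurons. Both barriers are statements about layerwise relaxations. Every CPWL function has a network with two hidden layers \citep{brunck}, so the joint convex hull of two entire consecutive ReLU layers can always recover $\conv g(X)$ on a suitable network.

\paragraph{Implications}
For bounds on single outputs, the layerwise convex barrier of \citet{mao} is a property of particular networks and excludes no function. With bounded groups, or with all linear output specifications, it does exclude functions, and no choice of architecture or training method removes it. When the output specifications are known in advance, such as the margins between classes, the second obstruction is avoided by computing each of them as an output of its own.

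Three questions remain. Can the transformation in Corollary~\ref{cor:transform} have polynomial size? Does a group size depending only on the input dimension $d$ suffice? Theorem~\ref{thm:groups} shows that it would have to be at least $\lfloor d/2\rfloor$. Is the joint range of two outputs always attainable? For three it is not (Remark~\ref{rem:three}).

\section{Conclusion}

We studied which functions have a single network that a layerwise multi-neuron relaxation bounds exactly on all convex input sets. Under the optimal layerwise relaxation every CPWL function does, and for scalar functions the relaxation can recover the whole convex hull of the graph. This fails for every fixed group size, and it fails for joint specifications on several outputs.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Convex Barriers for a Given Network}
\citet{salman} identified the single-neuron convex barrier. Tighter relaxations use several neurons or several inputs in one constraint \citep{singh,tjandra,prima,shmuel}. \citet{mao} proved that optimal layerwise and cross-layer relaxations still have arbitrarily large error on some networks. Those results exhibit one bad network, whereas Theorems~\ref{thm:groups} and~\ref{thm:joint} apply to every network encoding a given function.

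\paragraph{Expressiveness with Convex Relaxations}
If a positive error is allowed, interval analysis is already universal on boxes in a compact domain \citep{baader20,wang}. Exact analysis is impossible in general for intervals \citep{mirman}. The closest work to ours, besides \citet{mao}, is \citet{baader24}. They prove impossibility for Triangle on axis-aligned boxes. They also show that multi-neuron relaxations express all univariate CPWL functions, using networks with one hidden layer. Theorem~\ref{thm:main} treats all dimensions, where one hidden layer no longer suffices. Theorem~\ref{thm:groups} gives an impossibility result for every group size, with rotated boxes as input sets.

\paragraph{Tools}
Describing iterated convex combinations by martingales is classical; see, for example, \citet{aumann}. Lemma~\ref{lem:split} uses the standard description of subgradients of the support function of a zonoid \citep{bolker}. Lemma~\ref{lem:refine} is a damped residual iteration. The facts that kinks on distinct hyperplanes cannot cancel, and that $\max(0,a,b)$ needs two hidden layers, appear in \citet{mukherjee}. Identity~\eqref{eq:identity} is the valuation property of support functions for a subdivided triangle, a property that \citet{bakaev} use to construct shallow networks. We prove what we need from these sources below.

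\section{Deferred Proofs in \S\ref{sec:positive}}\label{app:positive}

We first fix some conventions. Composing two networks merges the adjacent affine maps. A subnetwork that occupies hidden layers $s+1,\dots,s+h$ is evaluated along $\gF_s,\dots,\gF_{s+h}$. A value $v$ is \emph{carried} through layer $j$ as $\rho(v)-\rho(-v)$, and its relaxed value becomes $\E_jv$. Parallel subnetworks are padded to equal depth by carrying their outputs. Padding turns a bound $N\langle v\rangle\le\E_h\xi$ into the same bound with the new depth in place of $h$.

We use two elementary facts and their mirror images.
\begin{itemize}
\item[(F1)] If $(F,v)\preceq\tau$, then $F(v)\le\tau$ pointwise and $(F,\E_jv)\preceq\E_j\tau$. For the first claim, let $\theta$ be the indicator of a point. For the second, use $\E[\theta\,\E_jv]=\E[(\E_j\theta)v]$ and the same identity for $\tau$.
\item[(F2)] Let $\MAX$ be a tree of depth $h$ of gates $\max(v,w)=\rho(v-w)+\rho(w)-\rho(-w)$. A gate in layer $j$ has relaxed value $\E_j\max(v,w)$. Induction over the tree gives
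\[
\max_i\E_hu_i\le\MAX\langle u\rangle\le\E_h\max_iu_i.
\]
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:tree}}

\begin{proof}
Under $\gP_1$ we have $Y_j=\conv\rho(W_j(Y_{j-1}))$. Build a finite tree whose root has level $L$ and label $y$. Given a node of level $j\ge1$ with label in $Y_j$, write the label as a convex combination, with positive weights, of points $\rho(W_j(y'))$ with $y'\in Y_{j-1}$. Give the node one child labelled $y'$ for each term. The leaves form the probability space, and the probability of a leaf is the product of the weights on its path. Let $\gF_j$ group the leaves by their ancestor of level $j$. The label of that ancestor is then $y^j$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sign}}

\begin{proof}
The forms $u_j(v)$ can be computed by the first affine map. So we regard $u=(u_j)_{j\in A\cup B}$ as the input and write $F_{A,B}(u)=\max_Au_a-\max_Bu_b$. Let $n=|A|+|B|$. If $|A|=1$ or $|B|=1$, put $N_{A,B}(u)=\MAX(u_A)-\MAX(u_B)$. Otherwise put
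\[
N_{A,B}(u)=\sum_{k\in A\cup B}N_{A\setminus\{k\},B\setminus\{k\}}(u^k),\qquad u^k=\big(\max(u_j,u_k)\big)_{j\ne k},
\]
where all vectors $u^k$ are computed in the first hidden layer.

Exchanging $A$ and $B$ negates both $F_{A,B}$ and $N_{A,B}\langle u\rangle$, so it suffices to prove the first implication. Write $\psi_C(\tau)=C\tau^+-\tau^-=\max(\tau,C\tau)$, which is convex for $C\ge1$. Assume $(F_{A,B},u)\preceq\tau$. We show by induction on $n$ that $N_{A,B}\langle u\rangle\le\E_h\psi_{n!}(\tau)$.

If $|B|=1$, then (F2) and (F1) give $N_{A,B}\langle u\rangle\le\E_hF_{A,B}(u)\le\E_h\tau$. If $|A|=1$, they give $N_{A,B}\langle u\rangle\le F_{A,B}(\E_hu)\le\E_h\tau$. Both cases follow because $\tau\le\psi_{n!}(\tau)$.

Now let $|A|,|B|\ge2$ and fix $k\in A\cup B$. Write $F_k=F_{A\setminus\{k\},B\setminus\{k\}}$, and define
\[
\tau_k=\begin{cases}\tau&\text{where }u_k=\min_{j\in A\cup B}u_j,\\ \tau^+&\text{elsewhere.}\end{cases}
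\]
We claim that $(F_k,u^k)\preceq\tau_k$. Given $\theta\ge0$, choose $a\in A\setminus\{k\}$ that maximizes $\E[\theta u^k_a]$, and let $\chi$ be the indicator of $u_a\ge u_k$. For every $b\in B$,
\begin{equation}\label{eq:key}
\max(u_a,u_k)-\max(u_b,u_k)\le\chi\,(u_a-u_b).
\end{equation}
Indeed, the left side is at most $u_a-u_b$ where $\chi=1$, and at most $0$ where $\chi=0$. The maximum of $\E[\theta\max(u_b,u_k)]$ over the nonempty set $B\setminus\{k\}$ equals its maximum over $B$, because $\max(u_b,u_k)\ge u_k$. Hence \eqref{eq:key} gives
\[
F_k(\E[\theta u^k])\le\min_{b\in B}\E[\theta\chi(u_a-u_b)]\le F_{A,B}(\E[\theta\chi u])\le\E[\theta\chi\tau]\le\E[\theta\tau_k].
\]
The last step uses that $\chi=1$ wherever $u_k$ is minimal, and that $\chi\tau\le\tau^+$ everywhere. This proves the claim.

The $k$-th subnetwork receives $\E_1u^k$, and $(F_k,\E_1u^k)\preceq\E_1\tau_k$ by (F1). The induction hypothesis and Jensen's inequality give
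\[
N_{A,B}\langle u\rangle\le\sum_k\E_h\psi_{(n-1)!}(\E_1\tau_k)\le\E_h\sum_k\psi_{(n-1)!}(\tau_k).
\]
Where $\tau\ge0$, the last sum equals $n!\,\tau$. Where $\tau<0$, each term is $\tau$ or $0$, and at least one term is $\tau$ because some $u_k$ is minimal. In both cases the sum is at most $\psi_{n!}(\tau)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:refine}}

\begin{proof}
Apply Lemma~\ref{lem:sign} to the conic function $F(z,y)=G(z)-y$, and obtain $C$ and a network $N$ with $s$ hidden layers. One \emph{round} carries $z$ and $y$ next to $N$ and outputs $(z,\,y+N(z,y)/C)$. Its relaxed outputs are
\[
z'=\E_sz,\qquad y'=\E_sy+N\langle z,y\rangle/C.
\]
Suppose $(G,z)\preceq\tau$. Put $\nu=y-\tau$ and $\tau'=\E_s\tau$. Then $(F,(z,y))\preceq-\nu$, so
\[
y'-\tau'\le\E_s\big[\nu+\nu^--\nu^+/C\big]=(1-1/C)\,\E_s\nu^+.
\]
The right side is nonnegative, so it also bounds $(y'-\tau')^+$. By (F1), $(G,z')\preceq\tau'$, and the argument can be repeated. Let $R$ perform $r$ rounds, where $(1-1/C)^r\le\varepsilon$, and output the last value of $y$. This proves the first implication.

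If $(G,z)\succeq\tau$, put $\nu=\tau-y$. The second implication of Lemma~\ref{lem:sign} gives $\tau'-y'\le(1-1/C)\,\E_s\nu^+$ for the same round, and we iterate in the same way.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:margin}}

In this subsection, $\mu$ is a finitely supported nonnegative measure on $\R^D$, and all integrals are with respect to $\mu$. A \emph{split} of $\mu$ is a pair
\[
p=\int\omega(x)\,x,\qquad q=\int(1-\omega(x))\,x,\qquad\text{where }\omega:\R^D\to[\tfrac14,\tfrac34].
\]
Given a nonempty finite set $\gS$ of linear forms, the split is \emph{$\delta$-deep} if $|s(p)|\ge\delta\int|s|$ for all $s\in\gS$. The next lemma constructs a function of the averaged first layer that behaves like an average over splits.

\begin{lem}\label{lem:split}
Let $F$ be a conic function on $\R^D$. There are $\delta\in(0,1]$, $n\ge1$, a map $\phi$ whose coordinates are linear forms or absolute values of linear forms, and a conic function $G$ with the following property. Every $\mu$ has $n$ splits $(p_r,q_r)$, at least one of them $\delta$-deep, such that
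\[
G\Big(\int\phi\Big)\le\frac1n\sum_{r=1}^n\big(F(p_r)+F(q_r)\big).
\]
The same holds with the reverse inequality, for possibly different splits.
\end{lem}

\begin{proof}
Write $F$ as in \eqref{eq:conic}. Let $J=A\cup B$, $\mathcal E=J\times J\times\gS$ and $M=|\mathcal E|$. For $e=(i,j,s)\in\mathcal E$ put $v_e=s-u_i+u_j$. Let
\[
\delta=\frac1{8M^2},\qquad\Gamma=\{0,2\delta,4\delta,\dots,2M\delta\}^{\mathcal E},\qquad n=|\Gamma|.
\]
Every $\eta\in\Gamma$ has $\sum_e\eta_e\le\frac14$. For $\eta\in\Gamma$ and $i,j\in J$, define
\begin{align*}
\Psi_\eta(i,j)&=\int\Big(\tfrac12(u_i+u_j)+\sum_{e\in\mathcal E}\eta_e\,|u_i-u_j+v_e|\Big),\\
V_\eta&=\max_{a,a'\in A}\Psi_\eta(a,a')-\max_{b,b'\in B}\Psi_\eta(b,b').
\end{align*}
Let $\phi$ list all $u_i$ and all $|u_i-u_j+v_e|$. Each $\Psi_\eta(i,j)$ is linear in $\int\phi$, so $\frac1n\sum_\eta V_\eta$ is a conic function of $\int\phi$. This function is $G$.

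\emph{Comparison with splits.} Let $(p_{\eta ij},q_{\eta ij})$ be the split with weight
\[
\omega=\tfrac12+\sum_e\eta_e\sgn(u_i-u_j+v_e),
\]
where $\sgn0=0$. The inequality $|\beta|-|\alpha|\ge\sgn(\alpha)(\beta-\alpha)$ gives, for all $i',j'\in J$,
\begin{equation}\label{eq:subgradient}
\Psi_\eta(i',j')-\Psi_\eta(i,j)\ge(u_{i'}-u_i)(p_{\eta ij})+(u_{j'}-u_j)(q_{\eta ij}).
\end{equation}
Let $(a,a')$ maximize $\Psi_\eta$ over $A\times A$, and write $(p,q)=(p_{\eta aa'},q_{\eta aa'})$. Let $b,b'\in B$ maximize $u_b(p)$ and $u_{b'}(q)$. By \eqref{eq:subgradient},
\[
V_\eta\le\Psi_\eta(a,a')-\Psi_\eta(b,b')\le(u_a-u_b)(p)+(u_{a'}-u_{b'})(q)\le F(p)+F(q).
\]
Exchanging $A$ and $B$ shows that $V_\eta\ge F(p)+F(q)$ for the split that belongs to a maximizer over $B\times B$. Averaging over $\eta$ gives both inequalities.

\emph{Existence of a deep split.} It remains to find one $\eta$ for which all splits $(p_{\eta ij},q_{\eta ij})$ are $\delta$-deep. Choose $\eta\in\Gamma$ uniformly at random, and fix $e=(i,j,s)$. The number $s(p_{\eta ij})$ is an affine function of $\eta$. Since $u_i-u_j+v_e=s$, the coefficient of $\eta_e$ is $\int s\sgn(s)=\int|s|$. Consider the event $|s(p_{\eta ij})|<\delta\int|s|$. It is empty if $\int|s|=0$. Otherwise, once the other coordinates are fixed, it confines $\eta_e$ to an open interval of length $2\delta$. Such an interval contains at most one of the $M+1$ values of $\eta_e$. The union of these $M$ events therefore has probability at most $M/(M+1)<1$.
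\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $\gS=\{\ell_i-\ell_j:i,j\in[m]\}$. This set contains all forms $u_a-u_{a'}$ and $u_b-u_{b'}$. Apply Lemma~\ref{lem:split} to $f$ to obtain $G$, and to
\[
F_j=\ell_j+2\rho(f-\ell_j)
\]
to obtain $G_j$. Let $\phi$ be the concatenation of the $m+1$ feature maps, and let $c$ be the smallest of the $m+1$ values of $\delta/(8n)$. Given $\theta\ge0$, define $\mu$ by $\int\gamma=\E[\theta\gamma(x)]$. Let $K$ be the convex cone generated by the values of $x$. Both parts of every split lie in $K$.

(i) Since $\tu-f\ge0$ on $K$ and $\tu(p_r)+\tu(q_r)=\int\tu$, there is a $\delta$-deep split $(p,q)$, with weight $\omega$, such that
\begin{equation}\label{eq:slack}
G\Big(\int\phi\Big)\le\int\tu-\frac1n(\tu-f)(p).
\end{equation}
Choose $a\in A$ and $b\in B$ that attain the two maxima in $f(p)$. Let $\ell_j=u_a-u_b$ and $\gamma=\tu-\ell_j$, so that $\gamma(p)=(\tu-f)(p)\ge0$. Put
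\[
p'=\delta\int_{\{\gamma<0\}}x\in K.
\]
For every $s\in\gS$ we have $|s(p')|\le\delta\int|s|\le|s(p)|$. Hence $a$ and $b$ also attain the maxima at $p+p'$, and
\[
0\le(\tu-f)(p+p')=\gamma(p)-\delta\int\gamma^-.
\]
On the other hand,
\[
\gamma(p)=\int\omega\gamma\ge\frac14\int\gamma^+-\frac34\int\gamma^-=\frac14\int|\gamma|-\int\gamma^-.
\]
Together these give $\int|\gamma|\le4(1+1/\delta)\gamma(p)\le8\gamma(p)/\delta$. Substituting into \eqref{eq:slack} proves the upper bound. For the lower bound, use the reverse inequality of Lemma~\ref{lem:split} and repeat the argument with $f-\tl$ and $\gamma=\ell_j-\tl$.

(ii) On $K$ we have $F_j\le\ell_j+2|\tu-\ell_j|$. Also $f\ge\tl\ge\ell_i-|\tl-\ell_i|$ on $K$, so
\[
F_j\ge\ell_j+2\rho(\ell_i-\ell_j)-2|\tl-\ell_i|=\ell_i+|\ell_i-\ell_j|-2|\tl-\ell_i|.
\]
Every split and every linear form $\gamma$ satisfy $\gamma(p)+\gamma(q)=\int\gamma$ and $|\gamma(p)|+|\gamma(q)|\le\int|\gamma|$. A $\delta$-deep split also satisfies $|(\ell_i-\ell_j)(p)|\ge\delta\int|\ell_i-\ell_j|$. Lemma~\ref{lem:split} now gives
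\[
\int\Big(\ell_i+\frac\delta n|\ell_i-\ell_j|-2|\tl-\ell_i|\Big)\le G_j\Big(\int\phi\Big)\le\int\big(\ell_j+2|\tu-\ell_j|\big).
\]
Since $\theta$ was arbitrary and $c\le\delta/n$, this proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:transform}}

\begin{proof}
Identify $x\in\R^d$ with $(x,1)\in\R^{d+1}$. Then $f$ extends to a conic function, and affine functions become linear forms. Take $c,\phi,G,G_j$ from Lemma~\ref{lem:margin}. Let $R$ and $R_j$ be the networks of Lemma~\ref{lem:refine} for $G$ and $G_j$, with $\varepsilon=c/4$. Define
\[
g(x)=R\Big(\phi(x),\ \min_{j\in[m]}R_j\big(\phi(x),\ell_j(x)\big)\Big).
\]
The first hidden layer computes $\phi$ and carries the $\ell_j$. The $R_j$ run in parallel in layers $2,\dots,s$. The minimum is computed as $-\MAX(-\,\cdot\,)$ in layers $s+1,\dots,s'$, and $R$ occupies layers $s'+1,\dots,L$. The vector $\phi$ is carried up to layer $s'$, and $x$ is carried through all hidden layers.

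Fix an input set $X$ and affine functions $\tl,\tu$ with $\tl\le f\le\tu$ on $X$. By homogeneity and the convexity of $X$, these inequalities hold on the convex cone generated by $X\times\{1\}$. Consider a relaxed evaluation whose input $x$ takes values in $X$. We claim that
\begin{equation}\label{eq:goal}
\E_L\tl\le g\langle x\rangle\le\E_L\tu.
\end{equation}

\emph{First refinement.} Let $y_j=R_j\langle\E_1\phi,\E_1\ell_j\rangle$. By Lemma~\ref{lem:margin}(ii) and (F1), the upper bound of Lemma~\ref{lem:refine} applies with $\tau=\E_1[\ell_j+2|\tu-\ell_j|]$. The guess $\E_1\ell_j$ is at most $\tau$, so there is no error term:
\begin{equation}\label{eq:first-upper}
y_j\le\E_s[\ell_j+2|\tu-\ell_j|]\le\E_s[\tu+3|\tu-\ell_j|].
\end{equation}
For every $i$, the lower bound applies with $\tau=\E_1[\ell_i+c|\ell_i-\ell_j|-2|\tl-\ell_i|]$. Here $(\tau-\E_1\ell_j)^+\le2\,\E_1|\ell_i-\ell_j|$. Since $2\varepsilon\le c$, we obtain
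\begin{equation}\label{eq:first-lower}
y_j\ge\E_s[\ell_i-2|\tl-\ell_i|]\ge\E_s[\tl-3|\tl-\ell_i|]\qquad\text{for all }i,j.
\end{equation}

\emph{The minimum.} Let $y_*$ be the relaxed value of the minimum, and put
\[
\overline r=\min_j\E_{s'}|\tu-\ell_j|,\qquad\underline r=\min_i\E_{s'}|\tl-\ell_i|.
\]
By (F2), $\E_{s'}\min_jy_j\le y_*\le\min_j\E_{s'}y_j$. With \eqref{eq:first-upper} and \eqref{eq:first-lower}, this gives
\begin{equation}\label{eq:guess}
\E_{s'}\tl-3\underline r\le y_*\le\E_{s'}\tu+3\overline r.
\end{equation}

\emph{Second refinement.} The network $R$ receives $z=\E_{s'}\phi$ and $y_*$. Put $\tau=\E_{s'}\tu-c\overline r$. To show $(G,z)\preceq\tau$, we may assume that $\theta$ is $\gF_{s'}$-measurable, since $z$ and $\tau$ are. Then $\E[\theta|\tu-\ell_j|]\ge\E[\theta\overline r]$ for every $j$, and Lemma~\ref{lem:margin}(i) gives
\[
G(\E[\theta z])=G(\E[\theta\phi])\le\E[\theta\tu]-c\,\E[\theta\overline r]=\E[\theta\tau].
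\]
By \eqref{eq:guess}, $(y_*-\tau)^+\le4\overline r$. Lemma~\ref{lem:refine} therefore yields
\[
g\langle x\rangle\le\E_L[\tu-c\overline r+4\varepsilon\overline r]=\E_L\tu.
\]
In the same way, $\tau'=\E_{s'}\tl+c\underline r$ satisfies $(G,z)\succeq\tau'$ and $(\tau'-y_*)^+\le4\underline r$. Hence $g\langle x\rangle\ge\E_L\tl$, which proves \eqref{eq:goal}.

\emph{The relaxed graph.} Take a feasible point of the $\gP_1$ constraints, with input $x_0$, last hidden state $y^L$ and output $y$. A pair of neurons that carries a value satisfies the linear identity $\rho(v)-\rho(-v)=v$, and this identity persists in the convex hull. So the copy of the input stored in $y^L$ equals $x_0$. Lemma~\ref{lem:tree} realizes $y^L$ by a relaxed evaluation with $\E_L=\E$. In that evaluation the stored copy equals $\E x$, so $\E x=x_0$. Now \eqref{eq:goal} gives
\[
\tl(x_0)\le y\le\tu(x_0)
\]
for all affine $\tl\le f\le\tu$ on $X$.

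If $(x_0,y)$ were outside the compact convex set $\conv f[X]$, a hyperplane would separate them strictly. The hyperplane could not be vertical, because $x_0\in X$. It would thus be the graph of an affine bound on $f$ over $X$ that $(x_0,y)$ violates, a contradiction. Hence $\gP_1[g,X]\subseteq\conv f[X]$. Taking $X$ to be a single point shows that $g=f$, and the reverse inclusion then follows from soundness.

For Corollary~\ref{cor:transform}, run the networks for the $d'$ coordinates in parallel. A relaxed evaluation of the whole network restricts to a relaxed evaluation of each of them. So \eqref{eq:goal} holds for each coordinate, and we take $\tl$ and $\tu$ to be its minimum and maximum on $X$.
\end{proof}

\section{Deferred Proofs in \S\ref{sec:groups}}\label{app:groups}

\subsection{Proof of Lemma~\ref{lem:affine}}

\begin{proof}
Let $A_j$ be the linear part of $W_j$. Consider the finitely many matrices
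\begin{equation}\label{eq:products}
M=A_jD_{j-1}A_{j-1}\cdots D_1A_1,\qquad j\in[L],
\end{equation}
in which the $D_i$ are diagonal with entries in $\{0,\frac12,1\}$. For a set $I$ of at most $k$ row indices, let $M_I$ be the corresponding submatrix. Let $\mathcal U$ consist of all $U\in\R^{d\times k}$ of rank $k$ such that $\rank(M_IU)=\rank M_I$ for all such $M$ and $I$. Each of these finitely many conditions fails only on a proper algebraic subset, so $\mathcal U$ is dense.

Fix $V_\sigma,B_\sigma,a_\sigma$ as in the statement. Put $X_{\sigma,s}=sa_\sigma+B_\sigma$, and let $Y_j^{\sigma,s}$ and $Z_j^{\sigma,s}$ be the sets computed by $\gM_k^*$ on $X_{\sigma,s}$. Choose $b>0$ such that each $B_\sigma$ contains the ball of radius $b$ around $0$ in $V_\sigma$. Since $a_\sigma\notin V_\sigma$, there is $\kappa\ge1$ with $\|w\|\le\kappa\|sa_\sigma+w\|$ for both $\sigma$, all $w\in V_\sigma$ and all $s\in\R$.

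We construct radii $r_j>0$ and affine maps $\Lambda_j$, with linear parts of the form $D_jA_j\cdots D_1A_1$, such that
\begin{equation}\label{eq:invariant}
\Lambda_j(x)\in Y_j^{\sigma,s}\qquad\text{for all }\sigma,s\text{ and all }x\in X_{\sigma,s}\text{ with }\|x\|\le r_j.
\end{equation}
Start with $\Lambda_0(x)=x$ and $r_0=1$. Given $\Lambda_{j-1}$, write $z(x)=W_j(\Lambda_{j-1}(x))=\beta+Mx$, where $M$ is of the form \eqref{eq:products}. For $|I|\le k$ we have $M_IV_\sigma=M_I\R^d$. So there are linear maps $P_{\sigma,I}:\R^d\to V_\sigma$ with $M_IP_{\sigma,I}=M_I$. Choose $v\in\R^d$ such that
\begin{itemize}
\item $\|P_{\sigma,I}v\|\le\frac12\min(r_{j-1},b)$ for all $\sigma$ and $I$, and
\item $z_i(v)\ne0$ and $z_i(-v)\ne0$ whenever the $i$-th row of $M$ is nonzero.
\end{itemize}
This is possible because the second condition excludes only finitely many hyperplanes. By that condition, the map
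\[
x\mapsto\tfrac12\rho(z(x+v))+\tfrac12\rho(z(x-v))
\]
agrees near $0$ with an affine map $\Lambda_j$ whose linear part is $D_jM$, where $D_j$ is diagonal with entries in $\{0,\frac12,1\}$. Choose $r_j\le\frac12\min(r_{j-1},b/\kappa)$ so that the two maps agree for $\|x\|\le r_j$.

Let $x\in X_{\sigma,s}$ with $\|x\|\le r_j$, and let $|I|\le k$. The points $x^\pm=x\pm P_{\sigma,I}v$ lie in $X_{\sigma,s}$ and have norm at most $r_{j-1}$. Hence $z(x^\pm)\in Z_j^{\sigma,s}$. The midpoint of these two vectors is $z(x)$, and $z(x^\pm)_I=z(x\pm v)_I$. Therefore
\[
\big(z(x),\Lambda_j(x)_I\big)=\tfrac12\big(z(x^+),\rho(z(x^+)_I)\big)+\tfrac12\big(z(x^-),\rho(z(x^-)_I)\big).
\]
So $(z(x),\Lambda_j(x))\in H_I(Z_j^{\sigma,s})$ for every group $I$, which proves \eqref{eq:invariant}. The function $\Lambda=W_{L+1}\circ\Lambda_L$ has the required property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:groups}}

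\begin{proof}
Let $d=2k+2$ and let $e_1,\dots,e_d$ be the standard basis. Put $a_+=e_{k+1}$ and $a_-=e_{2k+2}$. Choose $U_+,U_-\in\mathcal U$ close to the matrices with columns $e_1,\dots,e_k$ and $e_{k+2},\dots,e_{2k+1}$, respectively. By homogeneity and compactness of the unit sphere, they can be chosen so that
\[
f_k(U_+\alpha+sa_+)>0>f_k(U_-\alpha+sa_-)\qquad\text{for all }(\alpha,s)\ne0.
\]
In particular, $a_\sigma$ is not in the column space $V_\sigma$ of $U_\sigma$. Choose cubes $B_\sigma\subseteq V_\sigma\cap[-\frac14,\frac14]^d$ centered at $0$. Apply Lemma~\ref{lem:affine} and fix a sufficiently small $s\in(0,\frac14)$. The function $f_k$ is positive on the two cubes $\pm sa_++B_+$ and negative on the two cubes $\pm sa_-+B_-$. Since
\[
\Lambda(sa_+)+\Lambda(-sa_+)=2\Lambda(0)=\Lambda(sa_-)+\Lambda(-sa_-),
\]
one of the values $\Lambda(\pm sa_+)$ is at most $0$, or one of the values $\Lambda(\pm sa_-)$ is at least $0$. The corresponding cube satisfies one of the two claimed chains of inequalities. Thicken it slightly in the $d-k$ orthogonal directions to obtain a rotated box in $[-1,1]^d$. The function $f_k$ keeps its strict sign, and the relaxed range can only grow.
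\end{proof}

\section{Deferred Proofs in \S\ref{sec:joint}}\label{app:joint}

\subsection{The Input Set and the Specification}

Let $m=4n$, and let $\K\subseteq\R$ be the field generated by the weights and biases of $g$. We call an affine map \emph{$\K$-rational} if all its coefficients lie in $\K$. Since $\K$ is countable, we can choose $\vartheta_1,\dots,\vartheta_n,\xi_1,\dots,\xi_m\in(0,1)$ that are algebraically independent over $\K$.

Let $w=(a_1,b_1,\dots,a_n,b_n)$ range over $Q=[-1,1]^{2n}$, and put $e_i=\vartheta_ia_i+(1-\vartheta_i)b_i$. We regard $a_i,b_i,e_i$ as linear forms in $w$. For $j=4i-3,\dots,4i$, let the pair $(\alpha_j,\beta_j)$ be
\[
(a_i,b_i),\qquad(e_i,e_i),\qquad(a_i,e_i),\qquad(e_i,b_i),
\]
in this order. We call these four indices \emph{block} $i$. Let $x(w)\in\R^{2m}$ have $j$-th window $(\xi_j\alpha_j,\xi_j\beta_j)$. The map $w\mapsto x(w)$ is linear and injective, so $X=x(Q)$ is a $2n$-dimensional parallelotope in $(-1,1)^{2m}$. Put $c_j=1/\xi_j$ for the first two indices of each block and $c_j=-1/\xi_j$ for the last two. By \eqref{eq:identity}, $c^\top g=0$ on $X$. This is part (i) of Theorem~\ref{thm:joint}.

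Write $\langle\psi,\psi'\rangle$ for the $\K$-span of two linear forms, and put
\[
E_j=\langle\alpha_j,\beta_j\rangle,\qquad E=\sum_{j=1}^m\xi_jE_j.
\]
Every $\K$-rational affine function of $x(w)$ has its linear part in $E$.

\subsection{Two Rigidity Lemmata}

\begin{lem}\label{lem:parallel}
Let $\mu\in\R\setminus\K$. If $\psi,\psi',\mu\psi,\mu\psi'\in E$, then $\psi$ and $\psi'$ are linearly dependent over $\R$.
\end{lem}

\begin{proof}
Suppose they are independent, and let $P$ be the $2\times2n$ matrix of rank two with rows $\psi,\psi'$. Write
\[
P=\sum_j\xi_jP_j,\qquad\mu P=\sum_j\xi_jP_j',
\]
where the rows of $P_j$ and $P_j'$ lie in $E_j$. The entries of $P_j$ and $P_j'$ lie in $\K(\vartheta_1,\dots,\vartheta_n)$, and the $\xi_j$ are algebraically independent over this field. Regard the matrices as vectors. Comparing coefficients of the monomials $\xi_i\xi_j$ in $P\wedge\mu P=0$ gives
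\[
P_j\wedge P_j'=0,\qquad P_i\wedge P_j'+P_j\wedge P_i'=0.
\]
Let $J$ be the nonempty set of indices for which $P_j$ and $P_j'$ are not both zero. For $j\in J$, let $M_j$ be a nonzero one of them. The first equation gives $(P_j,P_j')=(p_jM_j,p_j'M_j)$ for scalars $p_j,p_j'$. The second becomes
\[
(p_ip_j'-p_jp_i')\,M_i\wedge M_j=0.
\]
So any two indices in $J$ have the same ratio $[p_j:p_j']$ or have proportional matrices $M_j$. If every pair of elements is related by one of two equivalence relations, then one of the relations has a single class. This leaves two cases.

Suppose all ratios agree. Then $P_j'=\mu P_j$ for all $j$, so some $E_j$ contains a nonzero form together with its multiple by $\mu$. But $E_j$ has a $\K$-basis that is linearly independent over $\R$. Comparing coordinates in this basis gives $\mu\in\K$, a contradiction.

Otherwise $|J|\ge2$ and all $M_j$ are proportional. They are then proportional to $P$ and have rank two, so the rows of $M_j$ are a $\K$-basis of $E_j$. Hence two of the two-dimensional spaces $E_j$, with different indices, are real multiples of each other. They have the same real span and so belong to the same block. Omit the block index. The two-dimensional spaces in the block are
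\begin{align*}
\langle a,b\rangle&=\langle a,\,a-b\rangle=\langle b,\,a-b\rangle,\\
\langle a,e\rangle&=\langle a,\,(1-\vartheta)(a-b)\rangle=\langle e,\,(1-\vartheta)(a-b)\rangle,\\
\langle e,b\rangle&=\langle b,\,\vartheta(a-b)\rangle=\langle e,\,\vartheta(a-b)\rangle.
\end{align*}
Any two of them can thus be written as $\langle\gamma,\gamma'\rangle$ and $\langle\gamma,\kappa\gamma'\rangle$, where $\gamma,\gamma'$ are independent over $\R$ and $\kappa\notin\K$. If $\lambda\langle\gamma,\gamma'\rangle=\langle\gamma,\kappa\gamma'\rangle$, then $\lambda$ and $\lambda/\kappa$ are nonzero elements of $\K$. This contradicts $\kappa\notin\K$.
\end{proof}

A \emph{ridge function} is a univariate CPWL function of one linear form in $w$.

\begin{lem}\label{lem:ridge}
Let $Q'\subseteq Q$ be compact and convex with nonempty interior. If $c^\top y=0$ for all $y\in\gP_1(g,x(Q'))$, then every coordinate of $g(x(w))$ agrees on $Q'$ with a finite sum of ridge functions.
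\end{lem}

\begin{proof}
Let $Y_j$ and $Z_j$ be the sets computed by $\gP_1$ on $x(Q')$. Let $y^j(w)$ and $z^j(w)$ be the true activations and pre-activations at $x(w)$. We prove the following by induction on $j$: if $T$ is a $\K$-rational affine map into $\R^m$ with $c^\top T=0$ on $Y_j$, then every coordinate of $T(y^j(w))$ is a finite sum of ridge functions on $Q'$. The lemma is the case $j=L$ and $T=W_{L+1}$. For $j=0$ the function is affine, so the statement holds.

Let $j\ge1$ and write $T(y)=t_0+\sum_it_iy_i$ with $t_i\in\K^m$. If the coordinate $z_i$ does not take both signs on $Z_j$, then $\rho(z_i)$ equals $z_i$ or $0$ throughout $Z_j$. Every other coordinate vanishes on a hyperplane of the affine hull of $Z_j$, and this hyperplane meets the relative interior of $Z_j$. Group these coordinates into classes $I$ according to their hyperplane. Choose one coordinate $\zeta_I$ in each class. For $i\in I$ we have $z_i=\lambda_i\zeta_I$ on $Z_j$, with $\lambda_i\in\R\setminus\{0\}$. Using $\rho(z_i)=\frac12(z_i+|z_i|)$, we obtain on $Z_j$
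\begin{equation}\label{eq:kinks}
T(\rho(z))=T_0(z)+\sum_Iv_I\,|\zeta_I(z)|,\qquad v_I=\frac12\sum_{i\in I}|\lambda_i|\,t_i,
\end{equation}
where $T_0$ is $\K$-rational and affine. The vector $v_I$ need not lie in $\K^m$, but on $Z_j$ we have
\begin{equation}\label{eq:rational}
v_I\,\zeta_I(z)=\frac12\sum_{i\in I}\sgn(\lambda_i)\,t_iz_i,
\end{equation}
and the right side is $\K$-rational.

Since $\rho(Z_j)\subseteq Y_j$, the inner product of \eqref{eq:kinks} with $c$ vanishes on $Z_j$. Take a relative interior point of $Z_j$ that lies on the hyperplane of $I$ and on no other. All terms other than $v_I|\zeta_I|$ are affine near this point, so $c^\top v_I=0$. As this holds for every $I$, we also get $c^\top T_0=0$ on $Z_j$. The induction hypothesis therefore applies to $T_0\circ W_j$.

It remains to show that $\zeta_I(z^j(w))$ is a ridge function on $Q'$ whenever $v_I\ne0$. The entries of $c$ are linearly independent over $\K$ and $c^\top v_I=0$, so $v_I$ is not a real multiple of a vector in $\K^m$. Thus $v_I$ has two entries $v$ and $\mu v$ with $v\ne0$ and $\mu\notin\K$. Put $\gamma(w)=v\,\zeta_I(z^j(w))$. By \eqref{eq:rational}, both $\gamma$ and $\mu\gamma$ agree on $Q'$ with $\K$-rational linear functions of $z^j(w)$. On a full-dimensional region of $Q'$ with a fixed activation pattern, $z^j(w)$ is a $\K$-rational affine function of $x(w)$. So on each such region the linear part $\psi$ of $\gamma$ satisfies $\psi,\mu\psi\in E$. By Lemma~\ref{lem:parallel}, all these linear parts are multiples of one form. Since $\gamma$ is CPWL and $Q'$ is convex with nonempty interior, $\gamma$ depends only on this form on $Q'$.
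\end{proof}

\subsection{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
Part (i) was shown above. Let $Q'$ satisfy the hypothesis of Lemma~\ref{lem:ridge}. We claim that for no $i$ does the interior of $Q'$ contain a point $w_0$ with $a_i=b_i=0$. Suppose it does. For every ridge function $\gamma$, the difference $\gamma(w_0+h)-\gamma(w_0-h)$ is linear in $h$ near $0$. The same then holds for finite sums of ridge functions. For output $4i-3$, and for $h$ with coordinates $(a,b)$ in block $i$, this difference is
\[
\xi_{4i-3}\big(\max(0,a,b)+\min(0,a,b)\big).
\]
It has the same nonzero value at $(s,0)$, $(0,s)$ and $(s,s)$ for $s>0$, so it is not linear. This contradicts Lemma~\ref{lem:ridge} and proves the claim.

The projection of the interior of $Q'$ onto the $(a_i,b_i)$-plane is thus a convex set that misses the origin. It lies in a closed half-plane through the origin, which contains half the area of $[-1,1]^2$. This holds for all $i\in[n]$, so $Q'$ has at most a $2^{-n}$ fraction of the volume of $Q$. Now take $X_1,\dots,X_\nu$ as in (ii). Their preimages under $w\mapsto x(w)$ are compact convex sets that cover $Q$. Each has volume zero or satisfies the bound just proved. Hence $\nu\ge2^n$.

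Finally, $X$ contains a small $2n$-dimensional cube centered at $0$. Its preimage contains $0$ in its interior. By the claim, the relaxed range over this cube contains a point $y$ with $c^\top y\ne0$. Thicken the cube to a rotated box $X'\subseteq[-1,1]^{8n}$ so thin that $|c^\top g|<|c^\top y|$ on $X'$. Then $y\in\gP_1(g,X')\setminus\conv g(X')$.
\end{proof}

\begin{remark}\label{rem:three}
Three outputs already suffice if $\max(0,\cdot,\cdot)$ is replaced by the median $\med(0,\cdot,\cdot)$. For $e$ between $a$ and $b$,
\[
\med(0,a,b)=\med(0,a,e)+\med(0,-e,b-e).
\]
Use this identity in place of \eqref{eq:identity}. Its three windows span $\langle a,b\rangle$, $\langle a,e\rangle$ and $\langle e,b\rangle$, so both lemmata hold with the same proofs. The final step also applies, because $\med(0,a,b)$ is odd, positively homogeneous and not linear.
\end{remark}

\end{document}
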